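# Exact Hierarchies for Learning Correction Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-correction grammar may revise its verdict on each number up to $k$ times. More generally, the revisions can be counted down from an ordinal notation $u$. Carlucci, Case and Jain proved that the power of explanatory learning with such grammars increases strictly along Kleene's ordering of notations. They left open whether there is a hierarchy for behaviourally correct learning from text with finitely many anomalies ($\mathbf{TxtBc}^*$).

We prove that there is. For every $k\ge1$, allowing $k+1$ corrections gives more $\mathbf{TxtBc}^*$-learning power than allowing $k$, and level $\omega$ exceeds the union of the finite levels. The witnessing languages can be chosen computable in any given noncomputable c.e. set. This is sharp, since for classes of computable languages the hierarchy collapses to its second level.

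We also strengthen the explanatory hierarchy theorem to an equivalence: $v$-correction grammars suffice for everything learnable with $u$-correction grammars exactly when the Ershov class $\Sigma_u^{-1}$ is contained in $\Sigma_v^{-1}$. Together with earlier work, our results determine all inclusions among the explanatory and behaviourally correct criteria from text. Finally, we settle the question of the same authors about vacillatory learning from informant.

## 1 Introduction and Motivation

In Gold's model [11], a machine reads a listing of a computably enumerable (c.e.) language and conjectures grammars for it. An *explanatory* ($\mathbf{Ex}$) learner must settle on one correct grammar. A *behaviourally correct* ($\mathbf{Bc}$) learner may keep changing its grammar, provided that almost all its conjectures are correct. A superscript $m$ allows each of these conjectures $m$ errors, and a superscript $*$ allows finitely many.

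Carlucci, Case and Jain [3] studied learners whose conjectures are *correction grammars*, that is, indices in a level $\Sigma_u^{-1}$ of the Ershov hierarchy [10]. The targets are still c.e. The prefix $\mathbf{Cor}^u$ marks the resulting criteria. Their main theorem [3, Theorem 19] states that
$$u<_o v\quad\Longrightarrow\quad \mathbf{Cor}^u\mathbf{TxtEx}^m\subset\mathbf{Cor}^v\mathbf{TxtEx}^m .$$
For $\mathbf{TxtEx}^*$ and $\mathbf{TxtBc}^m$, they showed that the finite levels are distinct and that nothing is gained beyond $\omega$. For $\mathbf{TxtBc}^*$, the most liberal of these criteria, they proved the collapse at $\omega$ and separated levels $1$ and $2$. They posed the remaining finite levels as an open problem [3, Sections 3.3 and 6].

Our main result, Theorem 11, solves this problem. If $w$ is a notation for $\omega$, then
$$\mathbf{Cor}^1\mathbf{TxtBc}^*\subset\mathbf{Cor}^2\mathbf{TxtBc}^*\subset\mathbf{Cor}^3\mathbf{TxtBc}^*\subset\cdots\subset\bigcup_k\mathbf{Cor}^k\mathbf{TxtBc}^*\subset\mathbf{Cor}^w\mathbf{TxtBc}^* .$$

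All the hierarchy results in [3] are witnessed by classes of computable languages. Theorem 13 shows that such classes cannot separate any two of the levels above from $2$ onwards. Our witnesses come from a descending chain of c.e. sets with a strong simplicity property. Each step down the chain forces two more corrections.

We also improve the explanatory hierarchy theorem itself. By Corollary 8, for arbitrary notations of nonzero ordinals,
$$\mathbf{Cor}^u\mathbf{TxtEx}^m\subseteq\mathbf{Cor}^v\mathbf{TxtEx}^m\quad\Longleftrightarrow\quad\Sigma_u^{-1}\subseteq\Sigma_v^{-1}.$$
This covers notations that are incomparable under $<_o$. It implies that two notations for the same ordinal can give incomparable learning criteria.

The closest earlier work is [3], which was preceded by the study of learning limiting programs in [6]. Later papers on correction grammars concern Rice-type theorems [5] and program size [8]. Cipriani, Ritter and San Mauro [9] vary the tolerated errors while keeping ordinary c.e. indices. To our knowledge, the two questions from [3] answered here have remained open. Borrowed techniques are credited where they are used.

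Section 2 fixes the definitions. Section 3 proves the hierarchy theorems, and Section 4 proves the collapses that limit them. Section 5 classifies the inclusions and treats vacillation. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and Recursion Theory Background

For standard background see [13, 14]. We write $\mathbf N$ for the natural numbers, $\varphi_e$ for the $e$-th partial computable function, $W_e$ for its domain, and $K$ for the halting set. The symbol $\subset$ denotes proper inclusion. "Almost all" means all but finitely many.

The relation $A=^aB$ means that $A$ and $B$ differ in at most $a$ places, or in finitely many if $a=*$. We put $n<*$ for all $n\in\mathbf N$. The string of the first $z$ values of the characteristic function of $A$ is $\chi_A[z]$.

**Lemma 1.** *For every $\Sigma^0_3$ predicate $Q$ there are uniformly c.e. sets $C_{c,n}$ with the following properties. If $Q(c)$ holds, then $C_{c,n}$ is infinite for almost all $n$. If $Q(c)$ fails, then $C_{c,n}$ is finite for all $n$.*

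*Proof.* Infinitude of a c.e. set is $\Pi^0_2$-complete. So there is a computable $f$ such that $Q(c)$ holds iff some $W_{f(c,m)}$ is infinite. Take $C_{c,n}=\bigcup_{m\le n}W_{f(c,m)}$. □

### 2.2 The Ershov Hierarchy

Throughout, $u$ and $v$ are notations for **nonzero** ordinals in Kleene's system $(O,<_o)$, and $w$ is a notation for $\omega$. We identify a finite ordinal with its unique notation.

**Definition 2.** A *$u$-approximation* consists of computable functions $h:\mathbf N^2\to\{0,1\}$ and $F:\mathbf N^2\to O$ such that, for all $x,t$:

- $h(x,0)=0$ and $F(x,0)\le_o u$;
- $F(x,t+1)\le_oF(x,t)$, with strict inequality whenever $h(x,t+1)\ne h(x,t)$.

We call $F$ the *counter* and $\{x\mid\lim_th(x,t)=1\}$ the *limit*. The class of all such limits is $\Sigma_u^{-1}$. We write $u\sqsubseteq v$ for $\Sigma_u^{-1}\subseteq\Sigma_v^{-1}$.

To give a $k$-approximation, it suffices to give an $h$ that starts at $0$ and changes at most $k$ times on each $x$. A computable bound on the number of changes gives a $w$-approximation. Each class $\Sigma_u^{-1}$ is closed under finite variants and computable preimages. By Ershov's hierarchy theorem [10], $u<_ov$ implies $\Sigma_u^{-1}\subset\Sigma_v^{-1}$.

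**Theorem 3 (Case and Royer [8]; see [3, Section 2.3]).** *There is a numbering $(W^u_p)_{p\in\mathbf N}$ of $\Sigma_u^{-1}$ with the following properties.*

(a) *The sets $W^u_p$ have $u$-approximations $(\theta^u_p,F^u_p)$ that are computable uniformly in $p$.*

(b) *If sets $A_0,A_1,\dots$ have uniformly computable $u$-approximations, then there is a computable $g$ with $W^u_{g(e)}=A_e$ for all $e$.*

(c) *Under the same hypothesis, $W^u_e=A_e$ for some $e$.*

We call $p$ a *$u$-correction grammar* for $W^u_p$.

**Lemma 4.** *If $u\sqsubseteq v$, then $u$-correction grammars can be computably translated into equivalent $v$-correction grammars.*

*Proof.* The set $\{\langle p,x\rangle\mid x\in W^u_p\}$ is in $\Sigma_u^{-1}$ by Theorem 3(a), and hence in $\Sigma_v^{-1}$. Apply Theorem 3(b) to its columns. □

### 2.3 Learning Criteria

Let $\mathrm{SEQ}(V)$ be the set of finite sequences over $V\cup\{\#\}$, where $\#$ is a pause symbol. The *content* of a sequence is the set of numbers in it. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its prefix of length $n$. A *learner* is a computable map from finite sequences to $\mathbf N$. As in [3], learners are total without loss of generality.

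**Definition 5 ([3]).** Let $a\in\mathbf N\cup\{*\}$ and $b\in\{1,2,\dots\}\cup\{*\}$.

(a) A learner $\mathbf M$ *$\mathbf{Cor}^u\mathbf{TxtBc}^a$-identifies* $L$ if, for every text $T$ for $L$, we have $W^u_{\mathbf M(T[n])}=^aL$ for almost all $n$.

(b) It *$\mathbf{Cor}^u\mathbf{TxtFex}^a_b$-identifies* $L$ if, in addition, on every such text almost all its conjectures lie in a set of at most $b$ numbers (a finite set, if $b=*$).

(c) $\mathbf{Ex}^a$ means $\mathbf{Fex}^a_1$.

The name of a criterion also denotes the collection of classes of c.e. languages that a single learner identifies in that sense. We omit $\mathbf{Cor}^1$ and the superscript $a=0$ when convenient.

Replacing $\mathbf{Txt}$ by $\mathbf{Inf}$ means that the learner reads the *informant* $\chi_L[0],\chi_L[1],\dots$. Every class learnable from text is learnable from informant in the same sense.

We use the following version of the locking sequence lemma of Blum and Blum [2].

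**Lemma 6.** *Suppose that $\mathbf M$ $\mathbf{Cor}^u\mathbf{TxtBc}^a$-identifies $L=\mathrm{content}(\sigma)\cup V$. Then there is $\rho\in\mathrm{SEQ}(V)$ such that $W^u_{\mathbf M(\sigma\rho\tau)}=^aL$ for all $\tau\in\mathrm{SEQ}(V)$.*

*Proof.* Suppose not. Starting from $\sigma$, alternately append the next term of a fixed text for $V$ and a member of $\mathrm{SEQ}(V)$ after which the conjecture is wrong. This produces a text for $L$ on which $\mathbf M$ is wrong infinitely often. □

## 3 Hierarchy Results

### 3.1 The General Explanatory Hierarchy: an Exact Criterion

We use the self-describing class from [3, Theorem 17]:
$$\mathcal S_u=\{L\mid L\text{ is computable and nonempty, and }W^u_{\min L}=L\}.$$
Conjecturing the least number seen shows that $\mathcal S_u\in\mathbf{Cor}^u\mathbf{TxtEx}$.

**Theorem 7.** *If $u\not\sqsubseteq v$, then $\mathcal S_u\notin\mathbf{Cor}^v\mathbf{InfFex}^m_*$ for every $m\in\mathbf N$.*

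As in [3], we freeze an initial segment of the target whenever the learner produces a new conjecture. The argument there copies the learner's counter, which requires comparable notations. We instead copy a fixed set $A\notin\Sigma_v^{-1}$ into the target, advancing only when some conjecture has caught up. The copying cannot go on forever, so the target stays computable.

*Proof.* Fix $A\in\Sigma_u^{-1}-\Sigma_v^{-1}$ with a $u$-approximation $(h,F)$. By delaying it, assume that $h(y,t)=0$ for $t\le y$. Then $A_t=\{y\mid h(y,t)=1\}$ is a subset of $[0,t)$. Suppose that $\mathbf M$ identifies $\mathcal S_u$ in the stated sense.

Uniformly in $e$, we define finite sets $L_0=\emptyset,L_1,L_2,\dots$. The construction maintains a number $\ell$, a set $D\subseteq[0,\ell)$ and a number $t$. Initially $\ell=e+1$, $D=\{e\}$ and $t=0$. At the start of stage $s\ge1$, put
$$L_s=D\cup\{\ell+y\mid y\in A_t\},\qquad H=\{\mathbf M(\chi_D[z])\mid z\le\ell\}.$$

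**Stage $s$.**

1. If $\mathbf M(\chi_{L_s}[z])\notin H$ for some $z\le s$, take the least such $z$. Replace $(D,\ell,t)$ by $(L_s,\max(z,\ell+t),0)$.
2. Otherwise, check whether some $p\in H$ satisfies $\theta^v_p(x,s)\ne\chi_{L_s}(x)$ for at most $m$ numbers $x<t$. If so, increase $t$ by one.
3. If neither step applies, change nothing.

Step 1 leaves the current set unchanged, and numbers below $\ell$ never change their membership again. A number changed by step 2 is below the new value of $\ell+t$, so the next use of step 1 freezes it.

Thus each $x>e$ changes only during a single period with constant $\ell$, in which it follows $h(x-\ell,\cdot)$. Give $x$ the counter $u$ initially, and the counter $F(x-\ell,t)$ whenever it changes, using the new value of $t$. The number $e$ changes once, and smaller numbers never change. So $(L_s)$ yields a $u$-approximation, uniformly in $e$.

By Theorem 3(c), choose $e$ such that the limit $L$ equals $W^u_e$. Since $\min L=e$, we have $L\in\mathcal S_u$ provided that $L$ is computable.

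*Case 1: step 1 applies infinitely often.* Each application has $z>\ell$, so it increases $\ell$ and adds a new member to $H$. Longer and longer initial segments are frozen, so $L$ is computable. Every member of $H$ is a conjecture of $\mathbf M$ on $\chi_L$. Thus $\mathbf M$ makes infinitely many distinct conjectures on a member of $\mathcal S_u$, a contradiction.

In the other two cases, $D$, $\ell$ and $H$ are eventually constant.

*Case 2: step 1 applies finitely often and $t$ is eventually constant.* Then $L$ is finite and $L_s=L$ for almost all $s$. All conjectures on $\chi_L$ lie in $H$, so $W^v_p=^mL$ for some $p\in H$. Once $\theta^v_p$ has settled below $t$, step 2 increases $t$. This is a contradiction.

*Case 3: step 1 applies finitely often and $t$ tends to infinity.* Then $L=D\cup\{\ell+y\mid y\in A\}$, and some $p\in H$ passes the test in step 2 infinitely often. Any $m+1$ differences between $W^v_p$ and $L$ would make it fail at almost all stages. Hence $W^v_p=^mL$. It follows that $L$, and therefore $A$, belongs to $\Sigma_v^{-1}$, a contradiction. □

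Lemma 4 supplies the converse.

**Corollary 8.** *Let $m\in\mathbf N$ and $\mathbf I\in\{\mathbf{TxtEx}^m,\mathbf{InfEx}^m\}$. Then $\mathbf{Cor}^u\mathbf I\subseteq\mathbf{Cor}^v\mathbf I$ if and only if $u\sqsubseteq v$.*

With Ershov's hierarchy theorem, this gives [3, Theorem 19]. To see that it gives more, we check that $\sqsubseteq$ is not linear. The dependence of the levels on notations goes back to Ershov [10], and we claim no novelty for the following finite injury argument.

**Proposition 9.** *There are $\sqsubseteq$-incomparable notations $u_0,u_1$ for $\omega^2$. Consequently, $\mathbf{Cor}^{u_0}\mathbf{TxtEx}$ and $\mathbf{Cor}^{u_1}\mathbf{TxtEx}$ are incomparable.*

*Proof.* Let $\prec$ be a computable ordering of $\mathbf N$ of type $\omega$ with least element $0$. Order the pairs $(y,n)$ first by $\prec$ on $y$ and then by $n$. The recursion theorem gives a computable $g$ such that:

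- $g(0,0)$ denotes $0$, and $g(y,n+1)$ is the successor notation of $g(y,n)$;
- for $y\ne0$, $g(y,0)$ is a limit notation with fundamental sequence $n\mapsto g(y_n,n)$, where $y_n$ is the $\prec$-greatest $z\le n$ with $z\prec y$.

Dropping the condition $z\prec y$ gives a fundamental sequence for a notation $u$ for $\omega^2$. By induction, $g$ is an isomorphism from the pairs onto the $<_o$-predecessors of $u$. So we may treat counters below $u$ as pairs.

We build two such orders $\prec_0,\prec_1$, each starting from $\{0\}$ and always adding the least unused number. We also build sets $A_0,A_1$. For each $\varepsilon\in\{0,1\}$ and each pair $(h,F)$ of partial computable functions, there is a requirement: if $(h,F)$ is an approximation with counters ordered by $\prec_{1-\varepsilon}$, its limit is not $A_\varepsilon$. List the requirements by priority and dovetail the following strategies.

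1. Choose a fresh $x$. Add a new greatest element $y$ to $\prec_\varepsilon$, and put $x$ into $A_\varepsilon$ with counter $(y,0)$.
2. Wait for the first change of $h(x,\cdot)$, with a counter $(y',n')$, and for $y'$ to be placed in $\prec_{1-\varepsilon}$. List the current elements of that order up to $y'$ increasingly as $y'_0,\dots,y'_c$. Insert new elements $z_0\prec_\varepsilon\dots\prec_\varepsilon z_c$ immediately below $y$. Restart all weaker strategies.
3. Answer this and every later change of $h(x,\cdot)$ by giving $A_\varepsilon(x)$ the opposite value. If the change has counter $(y'_j,n)$, use $(z_j,n)$. Stop if a change comes without a smaller counter of this form.

Each strategy is restarted finitely often. An element receives new predecessors only from runs begun by the time it was placed, and at most once from each. So both orders have type $\omega$.

Consider the last run of a strategy whose pair $(h,F)$ is an approximation. If it waits forever in step 2, then $x$ is in $A_\varepsilon$ but not in the limit of $h$. Otherwise, nothing is later inserted below $y'$: a stronger strategy doing so would restart this one, and the weaker ones work above all elements already present. Hence step 3 answers every change, and the requirement is met. The last assertion follows from Corollary 8. □

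### 3.2 TxtBc\*-Learning: the Full Hierarchy

We first construct a chain of c.e. sets. The construction combines the familiar ideas of simple sets, semilow complements and permitting (see [14]).

**Lemma 10.** *Let $B$ be a noncomputable c.e. set. There are uniformly c.e. sets $\mathbf N=V_0\supseteq V_1\supseteq\cdots$, each computable in $B$, such that:*

(a) *$V_0-V_1$ is infinite;*

(b) *if $W_e-V_{p+1}$ is infinite, then $W_e\cap(V_p-V_{p+1})$ is infinite;*

(c) *the predicate "$W_e-V_{p+1}$ is infinite" is $\Pi^0_2$ in $e,p$.*

*Proof.* Let $b_0,b_1,\dots$ be a computable enumeration of $B$ without repetitions. Use uniform enumerations with $W_{e,s}\subseteq[0,s]$, arranged so that $W_{e_0,s}=[0,s]$ for one fixed index $e_0$ of $\mathbf N$.

Every number has a *height*, which is initially $0$ and never decreases. Let $V_p$ consist of the numbers whose height is ever at least $p$.

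For each $r=\langle e,p,m\rangle$ there is a requirement $R_r$. It seeks a number $x>m$ in $W_e$ whose height it can keep at exactly $p$. At any time it *holds* a finite set of numbers and is *satisfied* or *unsatisfied*. Initially it holds nothing and is unsatisfied.

**Stage $s$.** An unsatisfied $R_r$, with $r=\langle e,p,m\rangle\le s$, asks to act if one of the following holds.

1. It holds a number $x\ge b_s$.
2. Some $x\in W_{e,s}$ has height at most $p$, exceeds $m$, and exceeds every number held by $R_0,\dots,R_r$.

The least requirement that asks, if any, acts. If condition 1 holds, it sets the height of the least such $x$ to $p$ and becomes satisfied. Otherwise it adds the least $x$ from condition 2 to the numbers it holds. In both cases, all requirements with larger indices release their numbers and become unsatisfied.

A number has at most one holder, and only its holder can change its height. So the numbers held by $R_{\langle e,p,m\rangle}$ have height at most $p$, and heights do not decrease. The height of $x$ changes at stage $s$ only if $b_s\le x$. Hence each $V_p$ is computable in $B$.

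*Every requirement acts finitely often.* Suppose that $R_r$ is the least counterexample, and consider the stages after all smaller requirements have stopped acting. Then $R_r$ never becomes satisfied, since it would remain so. It therefore acquires arbitrarily large numbers and never releases them. Once it holds $x$, no number at most $x$ enters $B$ at a later stage, since condition 1 would then apply. This makes $B$ computable, a contradiction.

It follows that the state of every requirement is eventually constant. Consider these statements:

(i) $W_e-V_{p+1}$ is infinite.

(ii) For every $m$, the requirement $R_{\langle e,p,m\rangle}$ is satisfied at infinitely many stages.

(iii) $W_e\cap(V_p-V_{p+1})$ is infinite.

Assume (i), and let $r=\langle e,p,m\rangle$. Some $x\in W_e-V_{p+1}$ exceeds $m$ and all numbers finally held by $R_0,\dots,R_r$. If $R_r$ were eventually unsatisfied, it would ask to act at almost all stages, which is impossible. Thus (i) implies (ii).

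If (ii) holds, then each $R_{\langle e,p,m\rangle}$ permanently holds a member of $W_e$ that exceeds $m$ and has height $p$. Thus (ii) implies (iii). Clearly (iii) implies (i). This proves (b), and it proves (c) because (ii) is $\Pi^0_2$.

For (a), take $e=e_0$ and $p=0$. At every stage $s>m$, the untouched number $x=s$ meets condition 2. The argument above again gives (ii), and hence (iii). □

**Theorem 11.** *Let $B$ be a noncomputable c.e. set. There are classes $\mathcal C_1,\mathcal C_2,\dots$ of $B$-computable c.e. languages such that, for every $k\ge1$,*
$$\mathcal C_k\in\mathbf{Cor}^{k+1}\mathbf{TxtBc}^*-\mathbf{Cor}^k\mathbf{TxtBc}^*.$$
*Moreover, $\bigcup_k\mathcal C_k\in\mathbf{Cor}^w\mathbf{TxtBc}^*$.*

Informally, a learner that handles $V_0$ must admit infinitely many numbers outside $V_1$. Suppose that it is locked into doing so and the target is changed to $V_1$. It must then withdraw almost all of those numbers. By Lemma 10(b), it also withdraws infinitely many members of $V_1-V_2$, and it must admit almost all of these again. The argument repeats at $V_2,V_3,\dots$ until the learner has no corrections left.

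Choosing the target class by an arithmetical condition on locking sequences is the idea of [3, Theorem 25]. The chain allows us to iterate that choice without increasing its arithmetical complexity.

*Proof.* Take the sets $V_p$ from Lemma 10. Let $(\mathbf M_i,k_i)_{i\in\mathbf N}$ effectively list all pairs of a partial computable map on finite sequences and a positive integer. Put $r_i=\lceil k_i/2\rceil$. For $p\le r_i$, define
$$U_{i,p}=\begin{cases}V_p&\text{if }2p\le k_i,\\ \emptyset&\text{if }2p=k_i+1.\end{cases}$$

Let $X_i^j(\sigma)$ be the set of $x$ for which $\theta^{k_i}_{\mathbf M_i(\sigma)}(x,\cdot)$ changes at least $j$ times. If $\mathbf M_i(\sigma)$ is undefined, let this set be empty. These sets are uniformly c.e., and $X_i^{k_i+1}(\sigma)=\emptyset$. A number belongs to the conjectured language exactly when its total number of changes is odd.

Let $Q(i,p)$ be the following statement:

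> There is $\sigma$ with $\min\mathrm{content}(\sigma)=i$ such that, for every $\tau\in\mathrm{SEQ}(V_p\cap[i,\infty))$, the set $X_i^{2p+1}(\sigma\tau)-V_{p+1}$ is infinite.

The condition on $\tau$ is c.e., so $Q$ is $\Sigma^0_3$ by Lemma 10(c). Let $p_i$ be the least $p<r_i$ for which $Q(i,p)$ fails, or $r_i$ if there is none. Define
$$\mathcal L_i=\{L\mid\min L=i\text{ and }L=^*U_{i,p_i}\},\qquad\mathcal C_k=\bigcup_{i:\,k_i=k}\mathcal L_i.$$
All these languages are c.e. and computable in $B$.

**Claim 1.** *If $\mathbf M_i$ is total, it does not $\mathbf{Cor}^{k_i}\mathbf{TxtBc}^*$-identify $\mathcal L_i$.*

Suppose that it does, and write $k=k_i$ and $p=p_i$. If $p=0$, let $\sigma$ be the sequence whose only term is $i$. If $p>0$, let $\sigma$ witness $Q(i,p-1)$.

*Case 1: $2p=k+1$.* The finite set $\mathrm{content}(\sigma)$ belongs to $\mathcal L_i$. By the choice of $\sigma$, the set $X_i^k(\sigma\#^n)$ is infinite for every $n$. Its members change exactly $k$ times, and $k$ is odd. Hence every conjecture $\mathbf M_i(\sigma\#^n)$ describes an infinite set. So $\mathbf M_i$ fails on the text $\sigma\#\#\cdots$.

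*Case 2: $2p\le k$.* Put $V=V_p\cap[i,\infty)$. Then $\mathrm{content}(\sigma)\cup V\in\mathcal L_i$. Take $\rho$ from Lemma 6, and fix any $\tau\in\mathrm{SEQ}(V)$. Write
$$X^j=X_i^j(\sigma\rho\tau),\qquad Y=W^k_{\mathbf M_i(\sigma\rho\tau)}.$$
Thus $Y=^*V_p$. We first show that
$$X^{2p}\cap(V_p-V_{p+1})\text{ is infinite.}\tag{1}$$

For $p=0$ this is Lemma 10(a), since $X^0=\mathbf N$. For $p>0$ we have $\rho\tau\in\mathrm{SEQ}(V_{p-1}\cap[i,\infty))$, so $X^{2p-1}-V_p$ is infinite. Almost all its members lie outside $Y$. They therefore change an even number of times and belong to $X^{2p}$. Hence $X^{2p}-V_p$ is infinite, and so is its superset $X^{2p}-V_{p+1}$. Lemma 10(b) gives (1).

Almost all members of the set in (1) lie in $Y$. They change an odd number of times and so belong to $X^{2p+1}$. Consequently $X^{2p+1}-V_{p+1}$ is infinite.

Since $\tau$ was arbitrary, $\sigma\rho$ witnesses $Q(i,p)$. By the definition of $p_i$, this forces $p=r_i$. Together with $2p\le k$, it gives $k=2p$. But then $X^{k+1}$ is infinite, a contradiction. This proves Claim 1.

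**Claim 2.** *There are $(k_i+1)$-approximations $h_{i,n}$, computable uniformly in $i,n$, such that for each $i$ and almost all $n$ the limit of $h_{i,n}$ is a finite variant of $U_{i,p_i}$.*

Apply Lemma 1 to $Q$ to obtain sets $C_{i,p,n}$. Fix $i$ and $n$. Let $g(x,s)$ be the least $p<r_i$ such that no number greater than $x$ enters $C_{i,p,n}$ within $s$ steps. If there is no such $p$, let $g(x,s)=r_i$. This function is nondecreasing in $s$. Put $h_{i,n}(x,0)=0$ and
$$h_{i,n}(x,s+1)=1\iff x\text{ enters }U_{i,g(x,s)}\text{ within }s\text{ steps}.$$

A change from $1$ to $0$ requires an increase of $g(x,\cdot)$. So there are at most $r_i$ such changes, and at most $2r_i+1$ changes in all. For even $k_i$, this bound equals $k_i+1$.

For odd $k_i$, we have $U_{i,r_i}=\emptyset$. After $r_i$ changes from $1$ to $0$, the value of $g(x,\cdot)$ is $r_i$ and no further change occurs. There are then at most $2r_i=k_i+1$ changes.

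Now let $n$ be so large that $C_{i,p,n}$ is infinite for all $p<p_i$. If $p_i<r_i$, then $C_{i,p_i,n}$ is finite. Whether or not $p_i<r_i$, it follows that $\lim_sg(x,s)=p_i$ for almost all $x$. For these $x$, the limit of $h_{i,n}$ agrees with $U_{i,p_i}$. This proves Claim 2.

Every learner occurs in the list paired with $k$, so Claim 1 gives $\mathcal C_k\notin\mathbf{Cor}^k\mathbf{TxtBc}^*$.

To learn $\mathcal C_k$ from $T[n]$, compute $i=\min\mathrm{content}(T[n])$. Output a $(k+1)$-correction grammar for the limit of $h_{i,n}$, using Theorem 3(b). If the content is empty or $k_i\ne k$, output $0$. On a text for a member of $\mathcal C_k$, the value of $i$ stabilizes, and Claim 2 shows that the learner succeeds.

Finally, $k_i+1$ is computable from $i$, so the $h_{i,n}$ are uniformly $w$-approximations. The same procedure with $w$-correction grammars, and without the test on $k_i$, learns $\bigcup_k\mathcal C_k$. □

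**Corollary 12.** *For every $k\ge1$,*
$$\mathbf{Cor}^k\mathbf{TxtBc}^*\subset\mathbf{Cor}^{k+1}\mathbf{TxtBc}^*\subset\bigcup_{j\ge1}\mathbf{Cor}^j\mathbf{TxtBc}^*\subset\mathbf{Cor}^w\mathbf{TxtBc}^*.$$

There are no further levels, since $\mathbf{Cor}^u\mathbf{TxtBc}^*\subseteq\mathbf{Cor}^w\mathbf{TxtBc}^*$ for all $u$ [3, Theorem 32].

## 4 Collapsing Results

The proof of Theorem 11 uses noncomputable languages when $k\ge2$, and its successful learners have no fixed bound on their anomalies. We show that both features are necessary.

**Theorem 13.** *Every class of computable languages in $\mathbf{Cor}^u\mathbf{TxtBc}^*$ belongs to $\mathbf{Cor}^2\mathbf{TxtBc}^*$. The new learner can be chosen to conjecture only complements of c.e. sets.*

As in Angluin's tell-tale method [1], we search for the first pair of a language and a finite certificate that fits the data. We conjecture the intersection of the languages of all fitting pairs up to that one. When these languages are given by decision procedures, extending the search can only remove numbers from the conjecture.

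*Proof.* Let $\mathbf M$ identify the class. Put $Z_j=\mathbf N-\{x\mid\varphi_j(x){\downarrow}=0\}$. A *candidate* is a pair $c=(j,\sigma)$, coded as a number. Call it *refuted* if $\varphi_j$ is not total, or if there are $\tau\in\mathrm{SEQ}(Z_j)$ and $e$ such that
$$W_e\text{ is infinite},\qquad W_e\subseteq Z_j,\qquad W_e\cap W^u_{\mathbf M(\sigma\tau)}=\emptyset.$$

The three displayed conditions and the condition on $\tau$ are all $\Pi^0_2$, because $Z_j$ is uniformly co-c.e. and $W^u_q$ is uniformly $\Delta^0_2$. Thus being refuted is $\Sigma^0_3$. Let $C_{c,n}$ be the sets that Lemma 1 provides for this predicate.

Given $T[n]$, call $c=(j,\sigma)$ *admissible* if
$$c\le n\quad\text{and}\quad\mathrm{content}(\sigma)\subseteq\mathrm{content}(T[n])\subseteq Z_j.$$
Define *$x$-admissible* in the same way, but replace the last inclusion by the decidable condition that no $y\in\mathrm{content}(T[n])$ has $\varphi_j(y)=0$ within $x$ steps. For fixed $T[n]$, the two notions coincide for almost all $x$.

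Enumerate $x$ into a set $E_n$ if there is an $x$-admissible $c=(j,\sigma)$ such that:

- $\varphi_j(x){\downarrow}=0$;
- for every $x$-admissible $c'<c$, the set $C_{c',n}$ contains a number greater than $x$.

The set $E_n$ is c.e. uniformly in $T[n]$. The new learner outputs a $2$-correction grammar for $\mathbf N-E_n$.

Let $T$ be a text for a language $L$ in the class. Say that $(j,\sigma)$ *fits* if $\mathrm{content}(\sigma)\subseteq L\subseteq Z_j$. Some fitting candidate is unrefuted: take $\varphi_j=\chi_L$, and take for $\sigma$ the sequence given by Lemma 6 for the empty sequence and $V=L$. Let $c^*=(j^*,\sigma^*)$ be the least fitting unrefuted candidate.

We claim that $Z_{j^*}=^*L$. Since $\sigma^*$ extends to a text for $L$, there is $\tau\in\mathrm{SEQ}(L)$ such that $Y=W^u_{\mathbf M(\sigma^*\tau)}$ is a finite variant of $L$. Both $Y$ and $Z_{j^*}$ are computable. If $Z_{j^*}-L$ were infinite, the infinite computable set $Z_{j^*}-Y$ would refute $c^*$. This proves the claim.

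For all sufficiently large $n$, two things hold. A candidate $c\le c^*$ is admissible exactly when it fits. Also, $C_{c,n}$ is infinite for every fitting $c<c^*$, since these candidates are refuted.

Fix such an $n$. The set $C_{c^*,n}$ is finite. Consider any $x$ that exceeds all its elements and for which $x$-admissibility coincides with admissibility. No candidate greater than $c^*$ can put $x$ into $E_n$. A candidate $(j,\sigma)\le c^*$ does so exactly when it fits and $x\notin Z_j$. Hence
$$\mathbf N-E_n=^*\bigcap\{Z_j\mid(j,\sigma)\le c^*\text{ and }(j,\sigma)\text{ fits}\}.$$
This intersection lies between $L$ and $Z_{j^*}$, so it is a finite variant of $L$. □

Level $2$ cannot be replaced by level $1$. This follows from the proof of [3, Theorem 25], or from our class $\mathcal C_1$, whose members are finite or cofinite. Theorems 11 and 13 give a dichotomy.

**Corollary 14.** *Let $B$ be c.e. and let $k\ge2$. Some class of $B$-computable c.e. languages lies in $\mathbf{Cor}^{k+1}\mathbf{TxtBc}^*-\mathbf{Cor}^k\mathbf{TxtBc}^*$ if and only if $B$ is noncomputable.*

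The next fact is implicit in the proofs of [3, Theorems 33 and 35]. We give a direct argument.

**Proposition 15.** *For every $m\in\mathbf N$, $\mathbf{Cor}^u\mathbf{TxtBc}^m\subseteq\mathbf{TxtBc}^*$.*

*Proof.* Let $\mathbf M$ be the given learner. Now call $(j,\sigma)$ *refuted* if $W_j-W^u_{\mathbf M(\sigma\tau)}$ has more than $m$ elements for some $\tau\in\mathrm{SEQ}(W_j)$. The refuted pairs can be enumerated with oracle $K$.

Given a sequence $\gamma$ of length $n$, find the least pair $(j,\sigma)\le n$ that is not enumerated within $n$ steps and satisfies
$$\mathrm{content}(\sigma)\subseteq\mathrm{content}(\gamma)\subseteq W_j.$$
Put $f(\gamma)=j$, or $f(\gamma)=0$ if there is no such pair. Then $f$ is computable in $K$.

Suppose that $\mathbf M$ identifies $L$. By Lemma 6, there is a least unrefuted pair $(j,\sigma)$ with $\mathrm{content}(\sigma)\subseteq L\subseteq W_j$. On every text for $L$, the function $f$ converges to this $j$. Choosing $\tau\in\mathrm{SEQ}(L)$ with $W^u_{\mathbf M(\sigma\tau)}=^mL$ shows that $W_j=^{2m}L$.

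By the limit lemma, $f(\gamma)=\lim_xf_x(\gamma)$ for a computable approximation $f_x$. On input $\gamma$, conjecture the c.e. set $\{x\mid x\in W_{f_x(\gamma)}\}$. It is a finite variant of $W_{f(\gamma)}$. □

## 5 Other Results

### 5.1 All Trade-offs with Anomalies

Let $\|u\|$ be the minimum of $\omega$ and the ordinal denoted by $u$.

**Theorem 16.** *Let $a,c\in\mathbf N\cup\{*\}$.*

(a) *$\mathbf{Cor}^u\mathbf{TxtEx}^a\subseteq\mathbf{Cor}^v\mathbf{TxtEx}^c$ iff either $a\le c<*$ and $u\sqsubseteq v$, or $c=*$ and $\|u\|\le\|v\|$.*

(b) *$\mathbf{Cor}^u\mathbf{TxtBc}^a\subseteq\mathbf{Cor}^v\mathbf{TxtBc}^c$ iff either $a<c=*$, or $a\le c$ and $\|u\|\le\|v\|$.*

(c) *$\mathbf{Cor}^u\mathbf{TxtEx}^a\subseteq\mathbf{Cor}^v\mathbf{TxtBc}^c$ iff either $c=*$, or $c$ is finite, $a\le2c$ and $\|u\|\le\|v\|$.*

(d) *$\mathbf{Cor}^u\mathbf{TxtBc}^a$ is never contained in $\mathbf{Cor}^v\mathbf{TxtEx}^c$.*

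*Proof.* We use the following results of [3], where $k$ and $m$ are finite.

1. $\mathbf{Cor}^{k+1}\mathbf{TxtEx}$ is contained in neither $\mathbf{Cor}^k\mathbf{InfEx}^*$ nor $\mathbf{Cor}^k\mathbf{InfBc}^m$ (Theorems 23 and 24).
2. $\mathbf{Cor}^u\mathbf I\subseteq\mathbf{Cor}^w\mathbf I$ for $\mathbf I\in\{\mathbf{TxtEx}^*,\mathbf{TxtBc}^*,\mathbf{TxtBc}^m\}$ (Theorems 31, 32 and 35).
3. $\mathbf{Cor}^u\mathbf{TxtEx}^*\subseteq\mathbf{TxtBc}^*$ (Theorem 33).
4. $\mathbf{TxtEx}^{m+1}\not\subseteq\mathbf{Cor}^v\mathbf{TxtEx}^m$, and neither $\mathbf{TxtBc}^{m+1}$ nor $\mathbf{TxtEx}^{2m+1}$ is contained in $\mathbf{Cor}^v\mathbf{TxtBc}^m$ (Theorem 36).

*Necessity in (a)–(c).* Fact 4 gives the conditions on anomalies. Theorem 7 gives $u\sqsubseteq v$ in (a) when $c$ is finite. If $\|u\|>\|v\|$, then $v$ denotes a finite $k$ and $k+1\sqsubseteq u$. Fact 1 then excludes all the remaining inclusions except (b) with $a=c=*$. Theorem 11 excludes that one.

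*Sufficiency in (a)–(c).* If $\|u\|\le\|v\|$, then $u\sqsubseteq v$ or $w\sqsubseteq v$. Thus Lemma 4, fact 2 and Proposition 15 give (a) and (b). For (c), by fact 3 and (b), it remains to prove
$$\mathbf{Cor}^u\mathbf{TxtEx}^{2m}\subseteq\mathbf{Cor}^u\mathbf{TxtBc}^m.$$

We use the patching method of Case and Lynes [7], as in [3, Theorem 30]. Let $q$ be the conjecture on $T[n]$, and let $S=\mathrm{content}(T[n])$. Let $S'$ consist of the least $m$ elements of $\{x\le n\mid\theta^u_q(x,n)=1\}-S$, or all of them if there are fewer. Conjecture $(W^u_q\cup S)-S'$.

Let $L$ be the target. For large $n$, the grammar $q$ is fixed and $S$ contains $L-W^u_q$. Also, $S'$ contains the least $\min(m,|X|)$ elements of $X=W^u_q-L$. If $|X|\ge m$, there remain $|X|-m\le m$ errors. Otherwise all remaining errors lie in $S'$, so again there are at most $m$.

*Part (d).* We use a cylindrical version of a classical example (see [12]). The class of sets $(K\cup D)\times\mathbf N$ with $D$ finite is in $\mathbf{TxtBc}$: take for $D$ the first coordinates seen so far.

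Suppose that $\mathbf M$ $\mathbf{Cor}^v\mathbf{TxtEx}^*$-identifies this class. The argument of Lemma 6, applied to mind changes, gives $\sigma\in\mathrm{SEQ}(K\times\mathbf N)$ such that $\mathbf M$ is constant on the extensions of $\sigma$ within $K\times\mathbf N$. Then $W^v_{\mathbf M(\sigma)}=^*K\times\mathbf N$. It follows that $x\notin K$ iff $\mathbf M(\sigma\tau)\ne\mathbf M(\sigma)$ for some $\tau\in\mathrm{SEQ}((K\cup\{x\})\times\mathbf N)$. This makes the complement of $K$ c.e., a contradiction. □

### 5.2 Vacillation with Informants

For ordinary grammars, vacillation increases learning power from text but not from informant (see [4]). Footnote 13 of [3] asks how the criteria $\mathbf{Cor}^k\mathbf{InfFex}_b$ compare when $k\ge2$. We answer this by adapting Case's diagonalization against the most recent conjectures [4]. The second correction lets us preserve negative data as well as positive data.

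**Theorem 17.** *For every finite $d\ge1$, some class of computable languages belongs to $\mathbf{Cor}^2\mathbf{TxtFex}_{d+1}$ but to no $\mathbf{Cor}^v\mathbf{InfFex}^*_d$.*

*Proof.* Let $\mathbf M_i$ now be the $i$-th partial computable map on binary strings. Uniformly in $i$, we approximate sets $A_{i,0},\dots,A_{i,d}$ and build strings $\alpha_s$, starting with $\alpha_0=0^i1$. At the start of stage $s$, every approximation equals $D_s=\{x\mid\alpha_s(x)=1\}$.

**Stage $s$.** For $j\le d$, put
$$Y_j=D_s\cup\{x\ge|\alpha_s|\mid x\equiv j\pmod{d+1}\}.$$

1. Begin enumerating $Y_j$ into the $j$-th approximation, for each $j$.
2. In parallel, compute the set $H_s$ of the $d$ most recent distinct conjectures of $\mathbf M_i$ along $\alpha_s$, or all of them if there are fewer. Then search for $j\le d$ and $z>|\alpha_s|$ with $\mathbf M_i(\chi_{Y_j}[z]){\downarrow}\notin H_s$.
3. If the search succeeds, choose $z'\ge z$ greater than all numbers enumerated so far. Put $\alpha_{s+1}=\chi_{Y_j}[z']$, reset every approximation to $D_{s+1}$, and end the stage.

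Each number enters an approximation at most once and leaves at most once. So we can compute $2$-correction grammars $q_{i,j}$ for the sets $A_{i,j}$. If all stages end, these sets all have the characteristic function $\bigcup_s\alpha_s$. Otherwise they are the sets $Y_j$ of the last stage. In both cases they are computable and have minimum $i$. Let $\mathcal L$ be the class of all the sets $A_{i,j}$.

Suppose that a total $\mathbf M_i$ $\mathbf{Cor}^v\mathbf{InfFex}^*_d$-identifies $\mathcal L$. If stage $s$ never ends, then $H_s$ contains a grammar for a finite variant of each $Y_j$. This is impossible, since any two of these $d+1$ sets differ infinitely.

If all stages end, let $P$ be the set of conjectures made infinitely often on $\bigcup_s\alpha_s$. Then $|P|\le d$, and almost all conjectures lie in $P$. For large $s$, we have $P\subseteq H_s$ and all conjectures beyond $\alpha_s$ lie in $P$. This contradicts the success of the search at stage $s$.

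To learn $\mathcal L$ from $T[n]$ with nonempty content, let $i$ be the least number seen. Output a $q_{i,j}$ for which $\theta^2_{q_{i,j}}(\cdot,n)$ agrees with the characteristic function of $\mathrm{content}(T[n])$ on the longest initial segment of $[0,n)$. This length tends to infinity for a correct grammar and is bounded for an incorrect one. Hence almost all conjectures are correct and lie among $q_{i,0},\dots,q_{i,d}$. □

Lemma 4 and Theorems 7 and 17 give the full answer.

**Corollary 18.** *Let $u$ denote an ordinal at least $2$, let $m\in\mathbf N$, and let $b,d\in\{1,2,\dots\}\cup\{*\}$. Then*
$$\mathbf{Cor}^u\mathbf{InfFex}^m_b\subseteq\mathbf{Cor}^v\mathbf{InfFex}^m_d\iff u\sqsubseteq v\text{ and }b\le d.$$

## 6 Conclusions

For explanatory learning with a fixed bound on anomalies, the correction grammar criteria are ordered exactly as the Ershov classes are. For $\mathbf{TxtBc}^*$-learning, the distinct levels are $1,2,3,\dots,\omega$. On classes of computable languages only the first two of these levels remain distinct, while all of them are distinct below every noncomputable c.e. set.

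The classes in Theorem 11 are selected by $\Sigma^0_3$ conditions and their negations, and the proof gives no effective enumeration of their members. We do not know whether uniformly c.e. classes can witness the same separations.

## References

1. D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
2. L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
3. L. Carlucci, J. Case and S. Jain. Learning correction grammars. *Journal of Symbolic Logic*, 74(2):489–516, 2009. Statement numbers refer to the authors' manuscript.
4. J. Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28(6):1941–1969, 1999.
5. J. Case and S. Jain. Rice and Rice-Shapiro theorems for transfinite correction grammars. *Mathematical Logic Quarterly*, 57(5):504–516, 2011.
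6. J. Case, S. Jain and A. Sharma. On learning limiting programs. *International Journal of Foundations of Computer Science*, 3(1):93–115, 1992.
7. J. Case and C. Lynes. Machine inductive inference and language identification. In *ICALP 1982*, Lecture Notes in Computer Science 140, pages 107–115. Springer, 1982.
8. J. Case and J. Royer. Program size complexity of correction grammars in the Ershov hierarchy. In *Computability in Europe 2016*, pages 240–250. Springer, 2016.
9. V. Cipriani, M. Ritter and L. San Mauro. The tolerant learning hierarchy for c.e. sets. arXiv:2607.06694, 2026.
10. Y. L. Ershov. A hierarchy of sets I, II, III. *Algebra and Logic*, volumes 7 (1968) and 9 (1970).
11. E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
12. S. Jain, D. Osherson, J. Royer and A. Sharma. *Systems that Learn*, second edition. MIT Press, 1999.
13. H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
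14. R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
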